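# The smallest significance level of a sequential two-fold test with a convex acceptance region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the ball in the sequential two-fold Pearson test by an arbitrary convex acceptance region, the same at both stages, and minimize the limiting significance level for a given level $a$ of a single stage. For a fixed number $N\ge3$ of outcomes and $a\to0$, the order found by Savelov for Pearson's statistic cannot be improved, but the constant can be reduced by a factor exponential in $N$. If the limiting ratio of the sample sizes is at least nine, we determine the best constant within a factor of 4. For every smaller ratio this formula fails when $N$ is large. We also obtain matching bounds in several regimes with $N\to\infty$. The main tool is a converse of Nelson's inequality for log-convex functions.

## 1. Introduction

Suppose that independent trials have $N\ge3$ outcomes, with hypothetical probabilities $p_j>0$. Let $\nu_j(n)$ count the $j$-th outcome among the first $n$ trials. The vector $Z(n)$ with coordinates $(\nu_j(n)-np_j)/\sqrt{np_j}$ lies in a hyperplane, which we identify with $\mathbb R^d$, $d=N-1$. Pearson's statistic is $|Z(n)|^2$. With equal critical values, the sequential two-fold test of [2] rejects the hypothesis when both $Z(n_1)$ and $Z(n_2)$ fall outside a ball $B_u=\{|x|\le u\}$.

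We replace the ball by any closed convex set $K$. This is the natural class, since one-stage tests with convex acceptance regions form a complete class in the limiting Gaussian problem [3]. Let $n_1\to\infty$ and $n_1/n_2\to c^2$, where $0<c<1$ is fixed throughout. Under the hypothesis, $(Z(n_1),Z(n_2))$ converges in law to a jointly Gaussian pair $(X,Y)$ with standard marginals $\gamma$ and $\mathsf E X_iY_j=c\delta_{ij}$. Each stage has limiting level $a=\gamma(K^c)$, and the whole test has limiting level
$$\alpha(K)=\mathsf P(X\notin K,\ Y\notin K).$$
Put
$$\alpha_*(a)=\inf\{\alpha(K):K\text{ closed and convex},\ \gamma(K^c)=a\},\qquad L=\ln(1/a).$$
Let $\alpha_P(a)=\alpha(B_u)$, where $\gamma(B_u^c)=a$. This is a two-dimensional tail of the Bessel process. Savelov [1, Corollary 1] proved that, for fixed $N$ and $a\to0$,
$$\alpha_P(a)\sim C(N,c)\,L^{\frac N2-2-\frac{N-3}{1+c}}\,a^{\frac2{1+c}}\tag{1}$$
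with an explicit constant. One always has $\alpha_*(a)\ge a^2$. We ask how far (1) can be lowered by changing the statistic.

The quantity $\alpha(K)$ is the Gaussian noise stability of $K^c$. Its maximum is attained by half-spaces [4]. As $c\to1$, its minimization becomes the problem of maximal Gaussian perimeter, studied by Ball [5] and Nazarov [6]. Our random polytopes follow Nazarov's idea. For fixed $c$ and $a=1/2$, De and Servedio [7] bounded $\alpha(K)-a^2$ from below by a multiple of $d^{-2}$, and by a multiple of $d^{-1}$ for symmetric $K$.

We use the notation
$$q=\frac1{1+c},\qquad k=\frac{1-c}{1+c}=2q-1 .$$
The lower bound for fixed $N$ rests on the following dimension-free inequality.

**Theorem 1.** *Let $V$ be a convex Lipschitz function on $\mathbb R^d$, and let $\Lambda(r)=\mathsf E\exp(rV(X/\sqrt r))$. If $1-k^2\le r<1$, then*
$$\mathsf E\,e^{qV(X)+qV(Y)}\ge\Lambda(1)^{1+k}\left(\frac{\Lambda(1)^r}{\Lambda(r)}\right)^{k/(1-r)}.$$

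Equality holds for affine $V$. Nelson's inequality [9] bounds the same expectation from above by $\Lambda(1)^{1+k}$. In [10], convexity assumptions are used to strengthen that upper bound.

Now define
$$\eta=c^{\frac c{1+c}}(1+c)^{\frac{1-c}{1+c}},\qquad r_0=\max(q,1-k^2),\qquad\eta_0=\bigl(c\,r_0^{-k/(1-r_0)}\bigr)^{1-q}.$$
The inequality $\ln x<x-1$ for $x\ne1$ shows that $\eta<1$. If $c\le1/3$, then $r_0=q$ and $\eta_0=\eta$. Our main result is the following.

**Theorem 2.** *For every $N\ge3$ and $0<c<1$,*
$$\eta_0^{N-2}\le\liminf_{a\to0}\frac{\alpha_*(a)}{\alpha_P(a)}\le\limsup_{a\to0}\frac{\alpha_*(a)}{\alpha_P(a)}\le4\eta^{N-2}.$$
*In particular, if $c\le1/3$, both limits lie between $\eta^{N-2}$ and $4\eta^{N-2}$.*

Thus neither the power of $a$ nor the power of the logarithm in (1) can be improved. Denote the upper limit in Theorem 2 by $\kappa_N$. The next statement shows that Pearson's constant is never optimal and that the threshold $c=1/3$, which corresponds to $n_2\sim9n_1$, is exact.

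**Proposition 1.** (a) *For all $N\ge3$ and $0<c<1$ we have $\kappa_N<1$.*

(b) *If $c>1/3$, there is $\eta_1<\eta$ such that $\kappa_N\le4\eta_1^{N-2}$ for all $N\ge3$.*

For $c=1/3$ the base is $\eta=2\cdot3^{-3/4}\approx0.877$. For $c>1/3$ we do not determine the exact base. For example, $c=1/2$ gives $\eta_0\approx0.893$ and $\eta\approx0.909$.

When the number of outcomes grows, the power of $a$ can be improved as well. Put
$$s_0=\frac{(1-c)^2}{4c},\qquad E_\lambda(s)=\frac{4\lambda s+k(1+s)\ln(1-s^2/c^2)}{4s+2k(1+s)},\quad0\le s<c .$$

**Theorem 3.** *Let $d=N-1\to\infty$ and $a\to0$.*

(a) *If $L/d\to\lambda\in(0,\infty)$, then*
$$\max_{s<c,\ s\le s_0}E_\lambda(s)-o(1)\le\frac1d\ln\frac{\alpha_*(a)}{a^2}\le\max_{s<c}E_\lambda(s)+o(1).$$
*The two maxima coincide for all $\lambda$ if $c\le1/3$, and for all sufficiently small $\lambda$ if $c>1/3$.*

(b) *If $\ln d=o(L)$ and $L=o(d)$, then*
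$$\ln\frac{\alpha_*(a)}{a^2}\sim\frac{2c^2(1+c)^2}{(1-c)^2}\cdot\frac{L^2}d .$$

**Corollary 1.** *Let $N\to\infty$ and $a\to0$. Then $\alpha_*(a)\sim a^2$ if and only if $\ln(1/a)=o(\sqrt N)$.*

**Remark 1.** The variables $|X|^2$ and $|Y|^2$ have correlation $c^2$. In the range of Theorem 3(b), the moderate deviation principle therefore gives $\alpha_P(a)=a^{2/(1+c^2)+o(1)}$, whereas $\alpha_*(a)=a^{2-o(1)}$. All our comparisons concern significance levels, and we make no claim about power.

Our last result gives the exact order in the noise stability problem of [7] for a fixed measure and correlation.

**Theorem 4.** *For fixed $a,c\in(0,1)$ there are $C_1,C_2>0$ such that, for all large $d$,*
$$C_1\frac{\ln^2d}d\le\alpha_*(a)-a^2\le C_2\frac{\ln^2d}d .$$

Below, $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$.

## 2. Proof of Theorem 1

Let $U_t$ be the Ornstein–Uhlenbeck semigroup and $t_0=\frac12\ln(1/c)$. Then $\tanh t_0=k$ and $\mathsf E\,G(X)G(Y)=\|U_{t_0}G\|^2$, where the norm is that of $L^2(\gamma)$. We use the Gibbs inequality
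$$\ln\int e^g\,d\gamma\ge\int g\,d\nu-D(\nu\|\gamma),\tag{2}$$
where $\nu$ is a probability measure and $D$ is relative entropy.

Let $\xi$ have density $F$ with respect to $\gamma$, and let $X'$ be an independent standard Gaussian vector. Put $\xi_r=\sqrt r\,\xi+\sqrt{1-r}\,X'$. Denote by $H(r)$ the entropy of the law of $\xi_r$ relative to $\gamma$.

**Lemma 1.** *Let $F$ and $G$ be positive, bounded and bounded away from zero. For $1-k^2\le r<1$,*
$$\ln\mathsf E\,G(X)G(Y)\ge2\mathsf E\ln G(\xi)-H(1)-k\,\frac{H(1)-H(r)}{1-r}.\tag{3}$$
*This also holds for $F=e^V$, $G=F^q$ with $V$ Lipschitz, and for $F=1_A/\gamma(A)$, $G=1_A$.*

**Proof.** The interpolation below is suggested by the dynamic form of entropic transport [11]. Let $\mathcal I(\tau)=\int|\nabla U_\tau F|^2/U_\tau F\,d\gamma$. It is standard [12, Chapter 5] that $\frac d{d\tau}H(e^{-2\tau})=-\mathcal I(\tau)$ and that $e^{2\tau}\mathcal I(\tau)$ is nonincreasing. Hence $\mathcal I(\tau)=2xH'(x)$ at $x=e^{-2\tau}$, and $H$ is convex.

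For $0\le t\le t_0$ put
$$\rho(t)=e^{-\tau(t)}=\frac{\cosh(t_0-t)}{\cosh t_0},\qquad w=\tau'(t)=\tanh(t_0-t).$$
Note that $\rho(t_0)^2=1-k^2$. Let $F_t=U_{\tau(t)}F$, $G_t=U_tG$ and $\Psi(t)=\int F_t\ln G_t\,d\gamma$. The function $\Psi$ is continuous at zero. For $t>0$, integration by parts gives
$$\Psi'=\int F_t\bigl(|\nabla\ln G_t|^2-(1+w)\nabla\ln F_t\cdot\nabla\ln G_t\bigr)d\gamma\ge-\tfrac14(1+w)^2\,\mathcal I(\tau(t)).$$
Moreover, $H(1-k^2)=H(1)-\int_0^{t_0}w\,\mathcal I(\tau(t))\,dt$. By (2),
$$\ln\|G_{t_0}\|^2\ge2\Psi(t_0)-H(1-k^2)\ge2\Psi(0)-H(1)-\frac12\int_0^{t_0}(1+w^2)\,\mathcal I(\tau(t))\,dt .$$
The substitution $x=\rho(t)^2$ turns the last subtracted term into
$$\int_{1-k^2}^1\frac{1+w^2}{2w}\,H'(x)\,dx .\tag{4}$$
Since $w\in(0,1)$ increases with $x$, the weight $(1+w^2)/(2w)$ decreases. As $\rho''=\rho$, the integral of this weight is
$$\int_0^{t_0}(\rho^2+\rho'^2)\,dt=\rho\rho'\big|_0^{t_0}=k .$$
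Chebyshev's inequality for oppositely monotone functions bounds (4) by $k\,(H(1)-H(1-k^2))/k^2$. By convexity, this is at most $k\,(H(1)-H(r))/(1-r)$. This proves (3).

In the two remaining cases, truncate $V$ from both sides, or replace $1_A$ by $1_A+\delta$, and renormalize $F$. All terms other than $H(r)$ converge by dominated convergence. For $H(r)$, lower semicontinuity of relative entropy suffices. ∎

To prove Theorem 1, add a constant to $V$ so that $\Lambda(1)=1$. Both sides of the asserted inequality change by the same factor. Take $F=e^V$ and $G=F^q$. Then $H(1)=\mathsf EV(\xi)$, and the right side of (3) equals
$$\frac k{1-r}\bigl(H(r)-rH(1)\bigr).$$
By (2) and Jensen's inequality,
$$H(r)\ge r\,\mathsf EV\bigl(\xi+\sqrt{1/r-1}\,X'\bigr)-\ln\Lambda(r)\ge rH(1)-\ln\Lambda(r).$$
This gives Theorem 1. ∎

## 3. Proof of Theorem 2 and Proposition 1

In this section $m=N-2\ge1$ is fixed, and $u\to\infty$ is defined by $\gamma(B_u^c)=a$. Let $\Omega$ be the area of $\partial B_u$, and put
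$$W=(2\pi)^{-m/2}\Omega,\qquad\sigma^2=\frac{1-c^2}c,\qquad u'=u+\frac{\ln u}u .$$
Brackets $\langle\cdot\rangle$ denote the average over the unit sphere. Let $T$ be the Markov operator on this sphere with kernel proportional to $\exp(-u^2|\theta-\theta'|^2/(2\sigma^2))$. Put $Q(f)=\langle f^q\,T(f^q)\rangle$. The kernel is positive definite and $T1=1$, so
$$Q(f)\ge\langle f^q\rangle^2.\tag{5}$$

**Lemma 2.** *Fix $C>0$ and $0<r\le1$. For a Borel function $h$ on the unit sphere with $|h|\le C\ln u$, put*
$$K=\{t\theta:0\le t\le u+h(\theta)/u\},\qquad f=e^{-h},\qquad V(t\theta)=\frac{u^2t}{u+h(\theta)/u}.$$
*Then, uniformly in $h$,*
$$\gamma(K^c)\sim a\langle f\rangle,\qquad\alpha(K)\sim\alpha_P(a)\,Q(f),\tag{6}$$
$$\Lambda(r)\sim We^{ru^2/2}r^{m/2}\langle f^r\rangle,\qquad\mathsf Ee^{qV(X)+qV(Y)}\sim We^{qu^2}c^{-m/2}Q(f).\tag{7}$$

**Proof.** The first relation follows from $\mathsf P(|X|>t)\sim\mathrm{const}\cdot t^{d-2}e^{-t^2/2}$. The density of $(X,Y)$ at $(t\theta,t'\theta')$ is
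$$\frac1{(2\pi)^d(1-c^2)^{d/2}}\exp\left(-\frac q2(t^2+t'^2)-\frac{(t-t')^2+tt'|\theta-\theta'|^2}{2\sigma^2}\right).$$
Since $u^{-C}\le f\le u^C$, we may discard any region that carries an extra factor $e^{-\mathrm{const}\cdot\ln^2u}$.

For $\alpha(K)$ this leaves the region where $t,t'\le u+u^{-1}\ln^2u$ and $u|\theta-\theta'|\le\ln u$. There the numerator of the last fraction is $u^2|\theta-\theta'|^2+o(1)$. Integration in $t,t'$ gives $(1+o(1))f^q(\theta)f^q(\theta')$ times a factor independent of $h$. Comparison with $h=0$ proves the second relation in (6).

For (7), note that $V(t\theta)=ut+O(tu^{-1}\ln u)$. After completing squares, we may restrict to the region where $|t-u|$, $|t'-u|$ and $u|\theta-\theta'|$ are at most $\ln u$. There
$$V(t\theta)=ut-h(\theta)+o(1),\qquad tt'|\theta-\theta'|^2=u^2|\theta-\theta'|^2+o(1).$$
In the joint expectation, the radial integral is asymptotic to $2\pi\sqrt{1-c^2}\,e^{qu^2}$. The angular integral, including the Jacobian, is asymptotic to $\Omega(2\pi\sigma^2)^{m/2}Q(f)$. This gives the second relation in (7). The first follows by the same localization in $\Lambda(r)=(r/2\pi)^{d/2}\int e^{rV(x)-r|x|^2/2}dx$. ∎

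We now prove the lower bound in Theorem 2. Let $K$ be closed and convex, with $\gamma(K^c)=a$. Each point outside $K$ lies in a half-space disjoint from $K$. Hence $K\supset B_b$, where $\bar\Phi(b)=a$, and $b=u-O(u^{-1}\ln u)$. So Lemma 2 applies to $K'=K\cap B_{u'}$, and the corresponding $V$ is convex and Lipschitz.

By (6) with $h=\ln u$, we have $\gamma(B_{u'}^c)=o(a)$ and $\alpha(B_{u'})=o(\alpha_P(a))$. The triangle inequality in $L^2(\gamma)$ gives
$$\sqrt{\alpha(K')}\le\sqrt{\alpha(K)}+\sqrt{\alpha(B_{u'})}.$$
Thus the function $f$ of $K'$ satisfies $\langle f\rangle\to1$, and it suffices to show that $Q(f)\ge\eta_0^m-o(1)$.

Substitute (7) into Theorem 1 with $r=r_0$. The powers of $W$ and $e^{u^2}$ cancel, leaving
$$Q(f)\,\langle f^r\rangle^{k/(1-r)}\ge(1-o(1))\bigl(c\,r^{-k/(1-r)}\bigr)^{m/2}.$$
Since $q\le r<1$ and $2(1-q)=1-k$, Hölder's inequality and (5) give
$$\langle f^r\rangle^{1/(1-r)}\le(1+o(1))\langle f^q\rangle^{1/(1-q)}\le(1+o(1))\,Q(f)^{1/(1-k)}.$$
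The last two displays imply $Q(f)\ge(1-o(1))\eta_0^m$, uniformly in $K$.

We turn to the constructions. Take any family of convex sets of the form in Lemma 2. Dilation by $1+z/u^2$, with $z=O(\ln u)$, replaces $h$ by $h+z+o(1)$. By continuity, some $z=\ln\langle f\rangle+o(1)$ makes the stage level exactly $a$. Therefore
$$\kappa_N\le\limsup_{u\to\infty}\frac{Q(f)}{\langle f\rangle^{1+k}}.\tag{8}$$

**Lemma 3.** *For a finite nonempty set $\Pi\subset\mathbb R^m$, put*
$$g(y)=\max_{p\in\Pi}e^{-|y-p|^2/2},\qquad I_\beta=\int g^\beta\,dy,$$
$$J=(2\pi\sigma^2)^{-m/2}\iint g^q(y)g^q(y')\,e^{-|y-y'|^2/(2\sigma^2)}\,dy\,dy'.$$
*If $kJI_{1/2}^2/(I_1I_q^2)\le1/2$, then $\kappa_N\le4J^{1-k}I_q^{2k}I_1^{-1-k}$.*

**Proof.** Let $v_p=(p,u)/|(p,u)|\in\mathbb R^d$ and $K_0=\{x:x\cdot v_p\le u\text{ for all }p\in\Pi\}$. The function $e^{-h}$ of this set is
$$f_0(\theta)=\max_p\exp\Bigl(-u^2\Bigl(\frac1{\theta\cdot v_p}-1\Bigr)\Bigr),$$
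where terms with $\theta\cdot v_p\le0$ are zero. At $\theta=(y,\sqrt{u^2-|y|^2})/u$ it tends to $g(y)$. It is also bounded by $\max_pe^{-u^2|\theta-v_p|^2/2}$. Dominated convergence gives $\Omega\langle f_0^\beta\rangle\to I_\beta$ and $\Omega Q(f_0)\to J$.

Let $\{O_j\}$ be a Poisson process on the orthogonal group whose intensity is $\mu\Omega$ times Haar probability measure, where $\mu=kJ/I_q^2$. Put
$$K=B_{u'}\cap\bigcap_jO_jK_0 .$$
For this convex set, $0\le h\le\ln u$ and $f=\max(u^{-1},\max_jf_j)$, where $f_j=f_0\circ O_j^{-1}$. We have
$$f^q\le u^{-q}+\sum_jf_j^q,\qquad f\ge\sum_jf_j-\sum_{i<j}\sqrt{f_if_j}.$$
The first two moment formulas for a Poisson process yield
$$\mathsf EQ(f)\le\mu J+\mu^2I_q^2+o(1)=(1+k)\mu J+o(1),$$
$$\mathsf E\langle f\rangle\ge\mu I_1-\tfrac12\mu^2I_{1/2}^2-o(1)\ge\tfrac34\mu I_1-o(1).$$
Since $\mathsf E\langle f\rangle^{1+k}\ge(\mathsf E\langle f\rangle)^{1+k}$, some realization makes the ratio in (8) at most
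$$(4/3)^{1+k}(1+k)k^{-k}\,J^{1-k}I_q^{2k}I_1^{-1-k}+o(1).$$
The weighted arithmetic-geometric mean inequality gives $k^{-k}\le2-k$. So the numerical factor is at most $\frac{16}9\cdot\frac94=4$. ∎

For $\Pi=\{0\}$ we have $I_\beta=(2\pi/\beta)^{m/2}$ and $J=I_q^2(2\pi v)^{-m/2}$, where
$$v=\frac2q+\sigma^2=\frac1{cq^2}=\frac4{1-k^2}.$$
The condition of Lemma 3 becomes $k(1-k^2)^{m/2}\le1/2$, which holds for $m\ge1$. Its conclusion is $\kappa_N\le4(q^{-1}v^{q-1})^m=4\eta^m$. This completes the proof of Theorem 2. ∎

For Proposition 1(b), take $\Pi=\{-D,D\}^m$. All integrals factor over the coordinates. Compared with $\Pi=\{0\}$, each coordinate multiplies $I_\beta$ by $2\Phi(D\sqrt\beta)$. Bounding the maximum by the sum, we see that it multiplies $J$ by at most $2(1+e^{-2D^2/v})$.

Since $c>1/3$, we have $k<1/2$. So the condition of Lemma 3 holds for all $m$ once $D$ is large. We obtain $\kappa_N\le4\eta_1^m$, with
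$$\eta_1=\eta\,\bigl(1+e^{-(1-k^2)D^2/2}\bigr)^{1-k}\,\Phi(D\sqrt q)^{2k}\,\Phi(D)^{-1-k}.$$
The assumption $c>1/3$ also gives $q<1-k^2<1$. The term $\bar\Phi(D\sqrt q)$ therefore dominates the other two corrections, and $\eta_1<\eta$ for large $D$.

For Proposition 1(a), take $h(\theta)=\varepsilon\cos(\omega u\theta_1)$ with $0<\varepsilon\omega^2<1$. Along any great circle, the radial function $R=u+h/u$ satisfies $|R''|\le\varepsilon\omega^2u+O(1)<R$ for large $u$. Hence $R^2+2R'^2-RR''>0$. Every planar section through the origin is convex, and so is $K$.

Let $\theta$ be uniform, and let $\theta'$ be obtained from it by one step of $T$. The variable $\omega u\theta_1$ modulo $2\pi$ is asymptotically uniform and independent of $\theta_1$. Given $\theta$, the variable $u(\theta_1'-\theta_1)$ is asymptotically centered normal with variance $\sigma^2(1-\theta_1^2)$. Thus the ratio in (8) has a limit. Expanding in $\varepsilon$, we find that the logarithm of this limit is
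$$\frac{q\varepsilon^2}2\bigl(q(1+\delta)-1\bigr)+O(\varepsilon^3),\qquad\delta=\bigl\langle e^{-\omega^2\sigma^2(1-\theta_1^2)/2}\bigr\rangle .$$
Choose $\omega$ so large that $\delta<c$, and then choose $\varepsilon$ small. The logarithm is negative, which proves Proposition 1. ∎

## 4. Proof of Theorem 3

Let $K$ be closed and convex, with $0<\gamma(K^c)=a<1/2$. Write
$$\Delta=\ln\frac{\alpha(K)}{a^2},\qquad\ell(t)=-\ln\mathsf P(X\notin tK).$$

**Lemma 4.** *For $0\le s<c$,*
$$\Delta\ge2\bigl(L-\ell((1+s)^{-1/2})\bigr)+\frac d2\ln(1-s^2/c^2).\tag{9}$$
*For fixed $r\in[1-k^2,1)$ and $t\in(0,\sqrt r)$, uniformly in $d$ and $K$,*
$$\Delta\ge L-\frac k{1-r}\bigl(L-\ell(t)\bigr)-O(1).\tag{10}$$

**Proof.** Let $\chi$ be the density, with respect to $\gamma$, of $\sqrt{1+s/c}\,X$. Then $\|\chi\|^2=(1-s^2/c^2)^{-d/2}$, and $U_{t_0}\chi$ is the density of $\sqrt{1+s}\,X$. The Cauchy–Schwarz inequality for $\int\chi\,U_{t_0}1_{K^c}\,d\gamma$ gives (9).

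Next, Lemma 1 with $A=K^c$ gives $\Delta\ge L-k(L-H(r))/(1-r)$. Let $\bar\Phi(b)=a$. Given $\xi\notin K$, there are a unit vector $e$ and a number $b'\ge b$ such that $K\subset\{x\cdot e\le b'\}$ and $\xi\cdot e>b'$. Consequently
$$\mathsf P(\xi_r\in tK)\le\varepsilon:=\bar\Phi\bigl((\sqrt r-t)b\bigr).$$
Relative entropy does not increase on passing to the partition $\{tK,(tK)^c\}$. So $H(r)\ge(1-\varepsilon)\ell(t)-\ln2$. Since $\ell(t)\le L=O(1+b^2)$, we have $\varepsilon\ell(t)=O(1)$, and (10) follows. ∎

We first prove the lower bound in (a). Fix $0<s<s'<c$ with $s\le s_0$. Then $r=1/(1+s)\ge1-k^2$. Use (10) with $t=(1+s')^{-1/2}$ and (9) with $s'$. Eliminating $L-\ell(t)$ gives
$$\Delta\ge\frac{4sL+k(1+s)\,d\ln(1-s'^2/c^2)}{4s+2k(1+s)}-O(1).\tag{11}$$
Divide by $d$, pass to the limit, and let $s'\downarrow s$.

For the lower bound in (b), it suffices to consider sets with $\Delta\le2c^2L^2/(k^2d)=o(L)$. Ehrhard's inequality [13] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Hence $\psi(t)=\Phi^{-1}(\gamma(tK))$ is concave. Put $b=\psi(1)$, so that $b^2\sim2L$, and let $b\beta$ be the right derivative of $\psi$ at 1. Then
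$$\psi(t)\le b\bigl(1+\beta(t-1)\bigr),\qquad t>0.\tag{12}$$

We claim that $\liminf\beta\ge1/k$. Suppose that $\beta\le\beta_0$ along a subsequence. Apply (10) to the larger set $t^{-1}K$. Since $\alpha(K)\ge\alpha(t^{-1}K)$, we get
$$\Delta\ge L-\Bigl(1+\frac k{1-r}\Bigr)\bigl(\ell(1/t)-L\bigr)-O(1).$$
Together with (12) and $\Delta=o(L)$, this implies
$$1\le\Bigl(1+\frac k{1-r}\Bigr)\Bigl(\bigl(1+\beta_0(1/t-1)\bigr)^2-1\Bigr).$$
Letting $t\uparrow\sqrt r$ and then $r\uparrow1$ gives $1\le k\beta_0$, as claimed.

Now take $s=2c^2L/(kd)$, which tends to zero. By (12), $\psi((1+s)^{-1/2})\le b-x$ for some $x\sim bs/(2k)$. Also $\bar\Phi(b-x)\ge\bar\Phi(b)e^{bx-x^2/2}$. Thus (9) gives
$$\Delta\ge(1-o(1))\frac{2Ls}k-(1+o(1))\frac{ds^2}{2c^2}=(1-o(1))\frac{2c^2L^2}{k^2d}.$$

For the upper bounds, let $e_1,\dots,e_M$ be independent uniform unit vectors. With a new parameter $b\to\infty$, put
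$$K=\{x:x\cdot e_j\le b,\ 1\le j\le M\},\qquad\bar a=M\bar\Phi(b).$$
Let $z$ be the scalar product of two independent uniform unit vectors. For jointly normal standard variables $\zeta,\zeta'$ with correlation $\rho$, put
$$R(\rho)=\frac{\mathsf P(\zeta>b,\ \zeta'>b)}{\bar\Phi(b)^2}.$$
The union bound gives $\gamma(K^c)\le\bar a$ and $\mathsf E\alpha(K)\le\bar a^2\bigl(R(c)/M+\mathsf ER(cz)\bigr)$. Suppose that
$$a=(1-\varepsilon)\bar a,\qquad\mathsf E\gamma(K^c)\ge(1-\varepsilon^2)\bar a.\tag{13}$$
By Markov's inequality, $\gamma(K^c)\ge a$ with probability at least $1-\varepsilon$. Dilating such a set to stage level $a$ can only decrease $\alpha(K)$. Moreover, $\mathsf P(\zeta+\zeta'>2b)\le e^{-b^2/(1+\rho)}$. It follows that
$$R(\rho)\le Cb^2e^{b^2\rho/(1+\rho)},\qquad\frac{\alpha_*(a)}{a^2}\le\frac{Cb\,e^{L-kb^2/2}+\mathsf ER(cz)}{(1-\varepsilon)^3}.\tag{14}$$
In both applications below we prescribe $\varepsilon$ and $b$, and then $\bar a/\bar\Phi(b)\to\infty$. Changing $b^2$ by $O(1)$ makes this ratio an integer $M$.

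For (a), let $E^*=\max_{s<c}E_\lambda(s)$, so that $0<E^*<\lambda$. Put $y=2(\lambda-E^*)/k$, $b^2=yd+O(1)$ and $\varepsilon=1/2$. Rearranging the definition of $E^*$ gives
$$E^*=\max_{0\le s<c}\Bigl(\frac{ys}{1+s}+\frac12\ln(1-s^2/c^2)\Bigr).\tag{15}$$
The density of $z$ is proportional to $(1-z^2)^{(d-3)/2}$. Hence both terms in the numerator in (14) are at most $e^{dE^*+o(d)}$.

It remains to check (13). We have
$$\frac{\ln M}d\to\frac y2-\lambda=\frac{yc}{1+c}-E^*>0 .$$
Taking $s=cw$ in (15), with $w=y/(1+y)$, bounds this limit by
$$\frac12\ln(1+y)+\frac{cw}{(1+c)(1+cw)}-\frac12\ln(1+w)<\frac12\ln(1+y).\tag{16}$$
Here we used $(1+c)(1+cw)>2c(1+w)$ and $w/(1+w)\le\ln(1+w)$.

Conditionally on $X\cdot e_1>b$, we have $|X|^2/d\to1+y$ in probability. Given $X$, any other constraint is violated with probability at most $(1-b^2/|X|^2)^{(d-1)/2}$, by the usual bound for a spherical cap. By (16), the conditional probability of a second violation tends to zero. Thus $\mathsf E\gamma(K^c)\sim\bar a$, which gives (13) and the upper bound in (a).

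If $c\le1/3$, then $s_0\ge c$, so the two maxima in (a) coincide. If $c>1/3$ and $\lambda$ is small, they coincide because $E_\lambda<0$ on $[s_0,c)$.

For the upper bound in (b), we assume only that $d\to\infty$, $a\to0$ and $L=o(d)$. Take $b^2=\frac2k(L+3\ln d)+O(1)$ and $\varepsilon=a^{1/3}$. The first term in the numerator in (14) is $O(d^{-2})$. We have $R(0)=1$, and Plackett's identity [14] gives
$$R'(\rho)=\Bigl(\frac{\Phi'(b)}{\bar\Phi(b)}\Bigr)^2\frac{e^{b^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}}.$$
Fix $\delta\in(0,1)$. Integrating $R'(\rho)-R'(-\rho)$, we obtain for $|\rho|\le\delta$
$$\frac{R(\rho)+R(-\rho)}2-1\le(1+o(1))\Bigl(\cosh\frac{b^2\rho}{1-\delta}-1\Bigr).$$
The variable $z$ is symmetric and satisfies $\mathsf Ee^{tz}\le e^{t^2/(2d)}$. Since $R\le1/\bar\Phi(b)=e^{o(d)}$, the event $|z|>\delta$ contributes an amount exponentially small in $d$. As $\delta$ is arbitrary,
$$\ln\mathsf ER(c'z)\le(1+o(1))\frac{c'^2b^4}{2d},\qquad c'\in\{c,1\}.$$
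For $c'=1$ the right side is $o(L)$. The Bonferroni inequality now gives
$$\mathsf E\gamma(K^c)\ge\bar a\bigl(1-\bar a\,\mathsf ER(z)\bigr)\ge(1-a^{2/3})\bar a,$$
which is (13). Therefore
$$\ln\frac{\alpha_*(a)}{a^2}\le(1+o(1))\frac{2c^2(L+3\ln d)^2}{k^2d}+O(a^{1/3}).\tag{17}$$
When $\ln d=o(L)$, this matches the lower bound, and Theorem 3 follows. ∎

We now deduce Corollary 1. If $L=o(\sqrt d)$, use (17) and $\alpha_*(a)\ge a^2$. Otherwise, pass to a subsequence on which $L/\sqrt d$ is bounded away from zero and $L/d$ has a limit in $[0,\infty]$. If that limit is zero, Theorem 3(b) shows that $\alpha_*(a)/a^2$ stays away from 1. If it is positive, (11) with $s'=2s$ and a small fixed $s$ gives $\alpha_*(a)/a^2\to\infty$. ∎

## 5. Proof of Theorem 4

Constants in this section depend only on $a$ and $c$. For a closed convex $K$ with $\gamma(K^c)=a$, put
$$\Gamma(t)=\int1_{K^c}\,U_t1_{K^c}\,d\gamma-a^2 .$$
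Then $\Gamma(0)=a(1-a)$ and $\Gamma(2t_0)=\alpha(K)-a^2=\operatorname{Var}_\gamma(U_{t_0}1_{K^c})$. For the lower bound we may assume that $\Gamma(2t_0)\le d^{-1/2}$.

Suppose that $K\subset\{x\cdot e\le b\}$ for a unit vector $e$. Then $U_{t_0}1_{K^c}\ge(1+a)/2$ on the half-space $\sqrt c\,x\cdot e\ge b+C$. Hence
$$\tfrac14(1-a)^2\,\bar\Phi\bigl((b+C)/\sqrt c\bigr)\le d^{-1/2},$$
and $b\ge c_1\sqrt{\ln d}$ for large $d$. Thus $K$ contains the centered ball of this radius.

Let $\varphi_d$ be the density of $\gamma$, and let $\mathcal P=\int_{\partial K}\varphi_d$ be the Gaussian perimeter of $K$. Ledoux's inequality [15] states that $\Gamma(0)-\Gamma(t)\le\mathcal P\sqrt{t/\pi}$. The Hermite expansion shows that $\Gamma$ is log-convex, so
$$\Gamma(2t_0/\ln d)\le\Gamma(0)^{1-1/\ln d}\,e^{-1/2}.$$
It follows that $\mathcal P\ge c_2\sqrt{\ln d}$. With $\mathbf n$ the outer normal, the divergence theorem gives
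$$\int_{K^c}(|x|^2-d)\,d\gamma=\int_{\partial K}(x\cdot\mathbf n)\,\varphi_d\ge c_1c_2\ln d .$$
Up to normalization, the left side is the total convex influence introduced in [8]. The function $(|x|^2-d)/\sqrt{2d}$ is a unit eigenfunction of $U_{2t_0}$ with eigenvalue $c^2$. Hence
$$\alpha(K)-a^2\ge\frac{c^2(c_1c_2\ln d)^2}{2d}.$$

For the upper bound, put $d_1=\lfloor d^{1/4}\rfloor$ and $M=\lfloor d/d_1\rfloor$. Define $a_1$ by $(1-a_1)^M=1-a$. Then $a_1$ is of order $1/M$, and $a_1^{1/3}=O(1/d_1)$. By (17), there is a closed convex set $K_1\subset\mathbb R^{d_1}$ of stage level $a_1$ with
$$\delta:=\alpha(K_1)-a_1^2=O\bigl(a_1^2d_1^{-1}\ln^2d\bigr).$$
The product $K=K_1^M\times\mathbb R^{d-Md_1}$ has stage level $a$, and
$$\alpha(K)-a^2=\bigl((1-a_1)^2+\delta\bigr)^M-(1-a_1)^{2M}\le M\delta=O\bigl(d^{-1}\ln^2d\bigr).$$
This proves Theorem 4. ∎
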